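# Storage Reduces to Learning in the Square Wave Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square wave perceptron is believed to be hard in two ways when its period $2\delta$ is small. Storage of random patterns is obstructed by an overlap gap, and recovery of a planted teacher is obstructed by a metastable fixed point of message passing. We prove a polynomial-time quantum reduction from the first task to the second. It works in the proportional regime, with $\delta$ independent of the dimension.

Suppose that an efficient algorithm weakly recovers a Gaussian teacher from $A$ noisy examples per dimension. Then a quantum computer solves the symmetric binary perceptron at density $\alpha=1/(A\,\mathrm{poly}(1/\delta))$ and margin $\kappa=1.2\,\delta\sqrt\alpha$. Hence, if the overlap gap threshold of that problem is a barrier for quantum algorithms, efficient recovery takes $\exp\Theta(1/\delta^2)$ examples per dimension, whereas $O(\log(1/\delta))$ suffice information-theoretically.

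The reduction also covers binary teachers and noiseless labels, with relaxed storage problems as the source of hardness.

## 1. Introduction

The square wave perceptron (SWP) of Benedetti et al. [1] is a single neuron with activation
$$\varphi_\delta(h)=-\operatorname{sgn}\sin(\omega h),\qquad \omega=\pi/\delta .$$
It gives rise to two random computational problems.

- In the *storage* problem one receives a matrix $G\in\mathbb R^{n\times M}$ with i.i.d. standard Gaussian entries, and random signs $y^1,\dots,y^n$. One seeks $w\in\{\pm1\}^M$ with $\varphi_\delta((Gw)_\mu/\sqrt M)=y^\mu$ for every $\mu$. The density is $\alpha=n/M$. The symmetric binary perceptron $\mathrm{SBP}_\kappa$ [2] asks instead for $\|Gw\|_\infty\le\kappa\sqrt M$.
- In the *teacher-student* problem a hidden $w^*\in\mathbb R^n$ is drawn from $\mathcal N(0,I_n)$ (a Gaussian teacher) or uniformly from $\{\pm1\}^n$ (a binary teacher). One must estimate it from $An$ independent examples
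$$x\sim\mathcal N(0,I_n),\qquad y=-\operatorname{sgn}\sin\big(\omega\,w^*\!\cdot x/\sqrt n+z\big).\tag{1}$$
Here $z$ is an independent *jitter*. Noiseless labels have $z=0$.

The evidence of hardness is of a different kind in the two cases. For storage it is the overlap gap property (OGP), which rules out stable algorithms. Gamarnik, Kızıldağ, Perkins and Xu [3] proved that $\mathrm{SBP}_\kappa$ has an OGP above a density of order $\kappa^2\log(1/\kappa)$, and conjectured that this marks the algorithmic threshold. For recovery, the evidence is the failure of message passing below a spinodal transition [4], together with lower bounds in restricted models of computation [5].

In [1] both obstructions are found in the SWP. As $\delta\to0$, the OGP threshold tends to zero and the spinodal diverges. This raises the question of whether one kind of hardness implies the other, for arbitrary efficient algorithms.

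Reductions from lattice problems do not answer it. Those for storage [6,7] need $\alpha\to0$. Those for periodic neurons and continuous learning with errors [8,9,10] need a frequency that grows with the dimension. They rule out every polynomial number of examples, and this is impossible at fixed $\delta$, where $e^{\omega^2}n$ examples make recovery easy.

We show that a learner can be turned into a storage algorithm. The learner is run on the *columns* of the storage instance. Up to constant and $\mathrm{poly}(1/\delta)$ factors in the density, and constant factors in the period, the parameters transform as
$$(A,\delta)\ \longmapsto\ (\alpha,\delta')=\big(1/A,\ \delta\sqrt\alpha\big).$$
This map sends $A=\exp\Theta(1/\delta^2)$ to $\alpha=\Theta(\delta'^2\log(1/\delta'))$. The recovery threshold and the overlap gap threshold are therefore images of each other, up to a constant in the exponent. We know of no earlier reduction from an unplanted problem that gives a statistical-to-computational gap for a perceptron with a fixed activation and a fixed number of examples per dimension.

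The starting point is Regev's quantum reduction [11], in the average-case form of Stehlé et al. [12]. It has since been used to design algorithms [13,14] and extended to decoders that sometimes fail [15]. Using an estimator to apply a phase is also the idea behind the equivalence of distinguishing and swapping in [16]. Regev-type arguments need the secret to be recovered exactly, so that it can be erased. This is impossible here, since a real-valued teacher is determined by $An$ examples only up to a constant relative error.

Two ingredients replace exact recovery. First, we convert an arbitrary weak learner into an estimator that is Lipschitz and commutes with translations of the teacher. Second, we prove an identity showing that a Lipschitz phase moves very few weights out of the binary alphabet.

Section 2 states the results and sets up the quantum framework. Section 3 gives the storage algorithm. Section 4 constructs the estimator and derives the recovery threshold. The appendices contain the random matrix estimates, the rounding procedures and the finite implementation.

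## 2. Computational Thresholds and the Reduction

Throughout, $n\to\infty$ while $\delta\in(0,1]$ and the integers $A$ and $1/\alpha$ stay fixed. The abbreviation w.h.p. means with probability $1-o(1)$. The letter $C$ denotes absolute constants, and unmarked norms are Euclidean or operator norms.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability measure. For odd $B$, the *jitter of order $B$* has the Fejér density
$$\frac1{B+1}\Big|\sum_{k=0}^Be^{ikz}\Big|^2,$$
whose width is of order $1/B$. For $B=1$ the density is $1+\cos z$, and about 70% of the labels agree with the noiseless ones. Let $\mathcal W_B$ be the set of odd integers in $[-B,B]$, so that $\mathcal W_1=\{\pm1\}$.

For fixed $p\in(0,1]$, a *$p$-learner* is a polynomial-time algorithm, classical or quantum, that w.h.p. returns a unit vector $v$ with $v\cdot w^*\ge p\|w^*\|$.

**Theorem 1.** *Suppose that model (1), with $An$ examples and jitter of order $B$, has a $p$-learner. Let*
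$$1/\alpha\ \ge\ C\big(A\,p^{-2}\delta^{-2}+\delta^{-22}\big),\qquad M=n/\alpha .\tag{2}$$
*Then a polynomial-time quantum algorithm does the following w.h.p. for a Gaussian $G\in\mathbb R^{n\times M}$.*

*(a) If the teacher is Gaussian: given $G$ and a target $t$ with $\|t\|_\infty\le\sqrt M$, it finds $w\in\mathcal W_B^M$ with*
$$\|Gw-t\|_\infty\le1.2\,\delta\sqrt n .$$

*(b) If the teacher is binary: given $G$ and any labels, it finds $w\in\mathcal W_B^M$ satisfying at least 81% of the SWP constraints with parameter $\delta'=\delta\sqrt\alpha$.*

*If the learner works for noiseless labels, the same conclusions hold with $B$ the odd element of $\{n^2,n^2+1\}$.*

Take $B=1$ in (a). The target $t=0$ gives a solution of $\mathrm{SBP}_\kappa$ with $\kappa=1.2\,\delta\sqrt\alpha$. The target $t_\mu=-1.5\,y^\mu\delta\sqrt n$ gives a solution of the SWP storage problem with $\delta'=3\delta\sqrt\alpha$. In both cases the weights are binary and every constraint holds.

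Theorem 1 is unconditional. To deduce hardness we use the following statement, for some $\gamma\ge1$.

**Hypothesis $\mathrm H_\gamma$.** *There is a constant $K$ such that, for all small $\kappa$ and all $\alpha\ge K\kappa^2\log^\gamma(1/\kappa)$, no polynomial-time quantum algorithm solves $\mathrm{SBP}_\kappa$ w.h.p.*

That $\mathrm H_\gamma$ holds for some $\gamma$ is the hardness part of [3, Conjecture 1.6], extended to quantum algorithms. The sharper conjecture of [3], that the OGP marks the threshold, corresponds to $\gamma=1$.

**Corollary 2.** *Consider a Gaussian teacher, $B=1$ and small $\delta$. Under $\mathrm H_\gamma$ there is $c>0$, independent of $\delta$, such that no $p$-learner exists when*
$$\max(A,1/p)\le\exp\big(c\,\delta^{-2/\gamma}\big).$$
*Unconditionally, a $\frac12$-learner exists for $A\ge e^{\pi^2/\delta^2}$, and exhaustive search achieves relative error $\delta$ for $A\ge C\log(1/\delta)$.*

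Under $\mathrm H_1$ the threshold for efficient recovery is thus $\exp\Theta(1/\delta^2)$. We do not determine the constant in the exponent.

The same lower bound holds for each other model in Theorem 1 if $\mathrm H_\gamma$ is assumed for the corresponding storage problem, with $\delta'$ in place of $\kappa$ in case (b). In particular, the noiseless binary teacher of [1] corresponds to satisfying 81% of the SWP constraints with polynomially bounded odd weights. We do not derive the hardness of this relaxed problem from $\mathrm H_\gamma$. Appendix D shows that it has an overlap gap at the same order of density, and [7] gives related evidence for integer weights.

### 2.1 The Angle Representation

We identify a quantum state $\sum_kc(k)|k\rangle$, $k\in\mathbb Z^m$, with the function $\sum_kc(k)e^{ik\cdot\theta}$ on $\mathbb T^m$. Measuring $k$ samples its squared Fourier coefficients. Appendix C implements the operations below with finite registers.

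Fix a matrix $G_0\in\mathbb R^{n\times m}$ and a box $\mathcal K=\prod_j\{0,\dots,B_j\}$. The uniform superposition over $\mathcal K$ is
$$f(\theta)=|\mathcal K|^{-1/2}\sum_{k\in\mathcal K}e^{ik\cdot\theta}.$$
Its squared modulus is the density of a vector $z$ of independent jitters of orders $B_j$.

We measure $G_0k$ through a *window* $W(x)=\prod_{\mu=1}^nW_1(x_\mu)$. Put $s=\omega/\sqrt n$ and $\sigma=\delta\sqrt{n/3}$. In the two cases of Theorem 1 we take

- (a) $W_1(x)=\sqrt{4/(3\sigma)}\,\cos^2\!\big(\pi x/(2\sigma)\big)\,\mathbf 1_{|x|\le\sigma}$, on $\mathbb R$;
- (b) $W_1(x)=\sqrt{s/\pi}\,\cos(sx)$, on the circle $\mathbb R/(2\pi/s)\mathbb Z$.

In both cases $W^2$ is a probability density for Lebesgue measure. Let $\zeta$ denote a vector with this density. The joint amplitude of the readout $q$ and the remaining state is
$$\Psi(q,\theta)=|\mathcal K|^{-1/2}\sum_{k\in\mathcal K}W(G_0k-q)\,e^{ik\cdot\theta}.\tag{3}$$
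If $k$ were measured now, it would be uniform and we would have $G_0k-q\sim\zeta$. In the angle variables, the measurement has planted a teacher.

**Lemma 3.** *Under the density $|\Psi|^2$, the vector $\theta$ has the law of $G_0^\top u+z$, where $u$ is independent of $G_0$ and $z$. In case (b), $u$ is uniform on $\{\pm s\}^n$. In case (a), the law of $\|u\|$ is within $o(1)$ in total variation of that of the norm of $\mathcal N(0,s^2I_n)$.*

*Proof.* Expand $W(x)$ in the characters $e^{-iu\cdot x}$, with amplitudes $\widehat W(u)$ normalized so that $|\widehat W|^2$ is a probability law. As a function of $q$, $\Psi$ has amplitude $\widehat W(u)f(\theta-G_0^\top u)$ on $e^{iu\cdot q}$. Plancherel's theorem gives
$$\int|\Psi(q,\theta)|^2dq=\mathbb E_{u\sim|\widehat W|^2}\,|f(\theta-G_0^\top u)|^2 .$$
This proves the first claim and case (b).

In case (a) the coordinates $u_\mu$ are i.i.d. and have a density. The function $W_1$ has two square-integrable weak derivatives, and is proportional to $1+\cos(\pi x/\sigma)$ on its support. Hence
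$$\mathbb Eu_\mu^2=\|W_1'\|^2=\frac{\pi^2}{3\sigma^2}=s^2,\qquad \mathbb Eu_\mu^4=\|W_1''\|^2=\frac{\pi^4}{3\sigma^4}=3s^4 .$$
These are the Gaussian values. By Prokhorov's theorem [17], standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. Apply it to $\sum_\mu(u_\mu/s)^2$ and to the corresponding Gaussian sum. ∎

We want to move $G_0k$ from the random location $q$ to a chosen location $q+b(q)$. To do so we multiply by a phase, obtaining $F=\Psi e^{i\Phi}$ with $\Phi(q,\theta)$ real, and then measure $k$. Define
$$\xi=G_0k-q-b(q).$$

**Lemma 4.** *Suppose that $\Phi(q,\theta+G_0^\top v)=\Phi(q,\theta)+b(q)\cdot v$ whenever $\theta$ lies in a set $E$ and $\|v\|\le1$. Then, for $\|v\|\le1$ (and $v\in s\mathbb Z^n$ in case (b)),*
$$\big|\mathbb Ee^{iv\cdot\xi}-\mathbb Ee^{iv\cdot\zeta}\big|\le2\Pr(\theta\notin E)^{1/2}.$$

*Proof.* By Parseval's identity,
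$$\mathbb Ee^{iv\cdot\xi}=\iint e^{-iv\cdot(q+b(q))}\,\overline{F(q,\theta)}\,F(q,\theta+G_0^\top v)\,d\theta\,dq .$$
The same expression with $F=\Psi$ and $b=0$ equals $\mathbb Ee^{iv\cdot\zeta}$. The two integrands agree for $\theta\in E$. Elsewhere they differ by at most $2|\Psi(q,\theta)|\,|\Psi(q,\theta+G_0^\top v)|$. Apply the Cauchy–Schwarz inequality. ∎

The phase can create Fourier modes outside $\mathcal K$. The next lemma bounds their number.

**Lemma 5.** *Let $S$ be a set of coordinates with $B_j=1$. Suppose that each $\Phi(q,\cdot)$ depends only on $\theta_S$ and is $\lambda$-Lipschitz for the Euclidean distance on the torus. Then $k_j\in\{0,\dots,B_j\}$ for $j\notin S$, and*
$$\mathbb E\sum_{j\in S}k_j(k_j-1)=\iint\|\nabla_\theta\Phi\|^2\,|\Psi|^2\le\lambda^2 .$$

*Proof.* The first claim holds because the phase does not involve $\theta_j$ for $j\notin S$. For $j\in S$ put $P=-i\partial_j-\frac12$. Then
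$$\mathbb E(k_j-\tfrac12)^2=\|PF\|^2=\|P\Psi\|^2+2\iint\partial_j\Phi\,\operatorname{Re}(\overline\Psi\,P\Psi)+\iint(\partial_j\Phi)^2|\Psi|^2 .$$
Write $\Psi=\Psi_0+\Psi_1e^{i\theta_j}$, where $\Psi_0$ and $\Psi_1$ do not depend on $\theta_j$. Then $\|P\Psi\|^2=\frac14$ and
$$\operatorname{Re}(\overline\Psi\,P\Psi)=\tfrac12\big(|\Psi_1|^2-|\Psi_0|^2\big).$$
This does not depend on $\theta_j$, and $\partial_j\Phi$ integrates to zero around the circle. So the cross term vanishes. Subtract $\frac14$ and sum over $j\in S$. ∎

### 2.2 A Smooth Estimator

We need a computable phase that satisfies the hypotheses of both lemmas. It comes from the following proposition, proved in Section 4.

**Proposition 6.** *Assume the learner of Theorem 1 exists. Let $G_0$ be Gaussian, with $O(n)$ columns split into blocks $L$ and $S$ of sizes*
$$|L|=\lceil400\,\omega^2/p^2\rceil An,\qquad |S|\ge Cn\log\omega .$$
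*Let $B_j=B$ on $L$ and $B_j=1$ on $S$, and let $\theta$ be as in Lemma 3. There are sets $E\subseteq D\subseteq\mathbb T^S$ and a bounded map $U:D\to\mathbb R^n$, all determined by $G_S$, such that:*

1. *$\theta_S\in E$ w.h.p.;*
2. *if $\vartheta\in E$ and $\|v\|\le1$, then $\vartheta+G_S^\top v\in D$ and $U(\vartheta+G_S^\top v)=U(\vartheta)+v$;*
3. *$U$ is $C\omega/\sqrt{|S|}$-Lipschitz on $D$;*
4. *from $(G_0,\theta)$, a polynomial-time algorithm computes $\widetilde U$ with $\|\widetilde U-U(\theta_S)\|\le n^{-2}$ w.h.p.*

The map $U$ does not depend on the learner, which is used only to evaluate it. For this reason the learner need not be stable in any sense.

## 3. The Storage Problem

This section proves Theorem 1 from Proposition 6.

### 3.1 The Algorithm

Split the columns $g_1,\dots,g_M$ of $G$ into four blocks $L,S,R,J$. The size of $L$ is as in Proposition 6. We take $|S|=\lceil C_1\omega^{22}\rceil n$ and $|R|=C_0n$, where $C_0$ comes from Appendix A and $C_1$ is a large absolute constant. By (2), we may assume $|J|\ge M/2$ and $M\ge1600\,C_0n$. Let $G_0=G_{L\cup S}$.

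Set $B_j=B$ on $L\cup J$ and $B_j=1$ on $S\cup R$. We output $w_j=2k_j-B_j$ with $k_j\in\{0,\dots,B_j\}$. In case (b), define the target by $t_\mu=-y^\mu\delta\sqrt n/2$. In both cases
$$Gw-t=2(Gk-t'),\qquad t'=\tfrac12\Big(t+\sum_jB_jg_j\Big).$$

One run of the algorithm has five steps.

1. Prepare the uniform superposition on the blocks $L\cup S$, and measure the readout $q$ of (3).
2. Choose a shift $b=b(q)$ with $\|b\|\le n$.
   - In case (a), use Lemma B1 to find $k_J$ such that $b=t'-q-G_Jk_J$ has norm at most $n$. If this fails, set $k_J=0$ and $b=0$.
   - In case (b), set $k_J=0$ and $k_R=0$, and let $b$ be the representative of $t'-q$ in $[-\pi/s,\pi/s)^n$. Its norm is at most $\delta n$.
3. In the angle representation, compute $\widetilde U$ coherently, multiply by $e^{ib\cdot\widetilde U}$, and undo the computation.
4. Measure $k_{L\cup S}$. Replace each $k_j$, $j\in S$, by the nearest element $\bar k_j$ of $\{0,1\}$. Write $\Delta=k_S-\bar k_S$.
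5. In case (a), choose $k_R$ to repair the remaining violations, as in Section 3.3.

Step 2 succeeds w.h.p. in case (a). Indeed, $q$ has the law of $G_0k-\zeta$ with $k$ independent of $G$. For any fixed $x$ we have $\|Gx\|\le2\sqrt n\,\|x\|$ w.h.p. Hence $\|t'-q\|\le5B\sqrt{nM}\le B|J|/4$, as Lemma B1 requires.

### 3.2 The Ideal Phase

By property 3, the function $b\cdot U$ is $\lambda$-Lipschitz on $D$, with $\lambda=C\omega n/\sqrt{|S|}$. Extend it to the whole torus by McShane's formula
$$\Phi(q,\theta)=\inf_{\vartheta\in D}\big\{b(q)\cdot U(\vartheta)+\lambda\operatorname{dist}(\theta_S,\vartheta)\big\},$$
with $\Phi=0$ if $D$ is empty. The extension is $\lambda$-Lipschitz and agrees with $b\cdot U$ on $D$. We call a run *ideal* if Step 3 is replaced by multiplication by $e^{i\Phi}$.

Let $V_\theta$ be the unitary that computes $\widetilde U$, with all coins and measurements deferred. For fixed $G$, $q$ and $\theta$,
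$$\big\|V_\theta^\dagger e^{ib\cdot\widetilde U}V_\theta|0\rangle-e^{i\Phi}|0\rangle\big\|^2=\mathbb E\,\big|e^{ib\cdot\widetilde U}-e^{i\Phi}\big|^2 .$$
Average this over $G$ and over $(q,\theta)\sim|\Psi|^2$. By Lemma 3 and properties 1 and 4, the result is at most $n^{-2}+o(1)$. The outcomes of the actual and ideal runs are therefore within $o(1)$ in total variation, jointly with $G$. From now on we analyze the ideal run.

For every integer $k$ we have $\operatorname{dist}(k,\{0,1\})^2\le k(k-1)$. By Lemma 5 and Markov's inequality, for *every* $G$,
$$\Pr\big(\|\Delta\|^2\le\ell\ \big|\ G\big)\ge\tfrac34,\qquad \ell:=4\lambda^2\le\frac{Cn}{C_1\omega^{20}} .\tag{4}$$
On this event the integer vector $\Delta$ has at most $\ell$ nonzero entries.

For large $C_1$ we have $\ell\le n$ and $\ell\log(e|S|/\ell)\le n$. By (8) in Appendix A and a union bound, w.h.p. every submatrix of $G_S$ with at most $\ell$ columns has norm at most $4\sqrt n$. Consequently
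$$\|G_S\Delta\|\le4\sqrt{n\ell}\le\eta n,\qquad \eta:=c_0\,\omega^{-10}.\tag{5}$$
The absolute constant $c_0$ can be made as small as we like by increasing $C_1$.

By property 2, Lemma 4 applies with the set $\{\theta:\theta_S\in E\}$. Averaging it over $G$ and using property 1 gives
$$\sup_v\big|\mathbb Ee^{iv\cdot\xi}-\mathbb Ee^{iv\cdot\zeta}\big|=o(1),\tag{6}$$
where $v$ ranges over the vectors allowed in that lemma.

### 3.3 The Gaussian Teacher

Since $\sigma\to\infty$, we may apply (6) to any $v$ with at most two nonzero entries, each a fixed multiple of $1/\sigma$. It follows that, for each fixed $\tau$,
$$\frac1n\sum_\mu e^{i\tau\xi_\mu/\sigma}\longrightarrow\mathbb Ee^{i\tau\zeta_1/\sigma}\quad\text{in }L^2 .$$
So the empirical law of the $\xi_\mu/\sigma$ converges weakly, in probability, to the law of $\zeta_1/\sigma$. That law does not depend on $n$ and is supported on $[-1,1]$.

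Next, fix $\tau>0$ and average (6) over $v\sim\mathcal N\big(0,\frac{2\tau}{n\sigma^2}I_n\big)$, which has norm below one w.h.p. This gives
$$\mathbb E\exp\Big(-\frac{\tau\|\xi\|^2}{n\sigma^2}\Big)\longrightarrow\exp\big(-\tau\,\mathbb E(\zeta_1/\sigma)^2\big).$$
Hence the empirical second moment also converges in probability. Since $(|x|-1)_+^2\le x^2-\min(x^2,1)$, the two convergences imply
$$\operatorname{dist}\big(\xi,[-\sigma,\sigma]^n\big)=o(n)\quad\text{in probability.}$$

After Step 4 the residual is
$$G_Lk_L+G_S\bar k_S+G_Jk_J-t'=\xi-G_S\Delta .$$
Let $r$ be the vector from this residual to the nearest point of $[-\sigma,\sigma]^n$. On the event in (4), inequality (5) gives $\|r\|\le2\eta n$, except with probability $o(1)$. Lemma B2 then finds $k_R\in\{0,1\}^R$ with
$$\|G_Rk_R-r\|_\infty\le C(2\eta)^{1/10}\sqrt n\le0.02\,\delta\sqrt n,$$
provided $c_0$ is small. The output satisfies
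$$\|Gw-t\|_\infty\le2\sigma+0.04\,\delta\sqrt n\le1.2\,\delta\sqrt n .$$

Apart from the event in (4), every failure above has probability $o(1)$. So, for all but an $o(1)$ fraction of inputs, an actual run succeeds with conditional probability at least $\frac12$. Success can be checked, and $n$ independent runs on the same input prove part (a).

### 3.4 The Binary Teacher

Here $\pi/(\delta'\sqrt M)=s$ and $st_\mu=-y^\mu\pi/2$. Constraint $\mu$ therefore holds if $\cos\big(s(Gw-t)_\mu\big)>0$. Moreover,
$$s(Gw-t)\equiv2s\xi-2sG_S\Delta\pmod{2\pi}.$$

Apply (6) to vectors of $s\mathbb Z^n$ with at most two nonzero entries. As before, the empirical law of $2s\xi_\mu \bmod 2\pi$ converges to the law of $2s\zeta_1$, which is $(1+\cos x)\,dx/2\pi$. This law gives mass $\frac12+\frac1\pi>0.818$ to $|x|<\pi/2$, and mass above $0.814$ to $|x|<\pi/2-0.01$.

By (5), at most $4\cdot10^4\omega^2\eta^2n\le0.001\,n$ coordinates of $2sG_S\Delta$ exceed $0.01$ in absolute value. So at least 81% of the constraints hold. Repeating the run as in Section 3.3 proves part (b), and completes the proof of Theorem 1. ∎

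## 4. The Teacher-Student Problem

We now prove Proposition 6 and Corollary 2. The estimator follows a familiar pattern in statistics: a rough estimate, then minimization of a locally convex loss. Recall that $\theta_j=g_j\cdot u+z_j$, and that $\|u\|\to\omega$ in probability.

### 4.1 From Weak Recovery to a Rough Estimate

Let $\Gamma$ be the orthogonal group in case (a), and the group of signed permutations in case (b). Split $L$ into $N=\lceil400\,\omega^2/p^2\rceil$ batches of $An$ columns. For batch $i$, draw a uniform $O_i\in\Gamma$ and run the learner on the examples
$$\big(O_ig_j,\ -\operatorname{sgn}\sin\theta_j\big).$$
Let $v_i$ be $O_i^\top$ times its output.

Each batch is an instance of (1) with teacher $O_iu/s$. By Lemma 3, this teacher is exactly binary in case (b), and within $o(1)$ of Gaussian in total variation in case (a). So w.h.p. $v_i\cdot u\ge p\|u\|$ for all $i$.

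The same holds for a noiseless learner when $B\ge n^2$. The jitter has density at most $C\min(B,1/(Bz^2))$ on $[-\pi,\pi]$. For $\|u\|\ge1$, it changes a given label with probability at most $C\,\mathbb E|z|\le C(\log B)/B$. Thus w.h.p. it changes none of the $O(n)$ labels.

Conditionally on $u$, the $v_i$ are independent. Their law is invariant under every $T\in\Gamma$ that fixes $u$. To see this, replace $(O_i,g_j)$ by $(O_iT^{-1},Tg_j)$, which preserves the joint law and the learner's input.

These maps $T$ act irreducibly on $u^\perp$. In case (b) the action is the standard representation of the symmetric group. The component $v_i^\perp$ of $v_i$ in $u^\perp$ therefore has a scalar second-moment matrix, and
$$\mathbb E(v_i^\perp\cdot v_{i'}^\perp)^2\le\frac1{n-1}\qquad(i\ne i').$$
So w.h.p. the average $\bar v$ of the $v_i$ has component at least $p$ along $u$, and orthogonal component of norm at most $N^{-1/2}+o(1)$. The vector $\hat u=\omega\bar v/\|\bar v\|$ then satisfies
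$$\|\hat u-u\|\le\frac{\omega}{p\sqrt N}+o(1)\le\frac1{10}.\tag{7}$$

### 4.2 The Landscape near the Teacher

Let $m=|S|$, $\varrho=\omega+2$ and $\varepsilon=10^{-3}$. For $\vartheta\in\mathbb T^S$ define the loss
$$\mathcal L_\vartheta(x)=-\frac1m\sum_{j\in S}\cos(\vartheta_j-g_j\cdot x).$$
Call $x_0\in\mathbb R^n$ a *center* of $\vartheta$ if

- (i) $\big|\mathcal L_\vartheta(x_0+h)+\frac12e^{-\|h\|^2/2}\big|\le\varepsilon$ for all $\|h\|\le3\varrho$;
- (ii) $\nabla^2\mathcal L_\vartheta(x_0+h)\succeq\frac14I$ for all $\|h\|\le\frac12$.

Let $D$ be the set of $\vartheta$ that have a center of norm at most $\varrho$. Let $E$ be the set of those that have a center of norm at most $\varrho-1$. If $\|G_S\|>2\sqrt m$, take both sets to be empty instead.

For $\vartheta\in D$, let $U(\vartheta)$ be the minimizer of $\mathcal L_\vartheta$ on the ball $\|x\|\le\varrho+1$. To see that it is unique, fix a center $x_0$ of norm at most $\varrho$. By (i), the minimum is at most $-\frac12+\varepsilon$. Also by (i), every point of the ball with loss at most $-\frac12+2\varepsilon$ lies within $\frac18$ of $x_0$. By (ii), $U(\vartheta)$ is thus the unique critical point within $\frac12$ of $x_0$.

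*Property 1.* We show that w.h.p. $u$ is a center of $\theta_S$. We have
$$\mathcal L_{\theta_S}(u+h)=-\frac1m\sum_j\cos(z_j-g_j\cdot h).$$
Since $\mathbb Ee^{iz_j}=\frac12$, its mean is $-\frac12e^{-\|h\|^2/2}$. Lemma A1 gives (i).

The second derivative along a unit vector $a$ is $\frac1m\sum_j(g_j\cdot a)^2\cos(z_j-g_j\cdot h)$. For $\|h\|\le\frac12$ its mean is
$$\tfrac12\big(1-(a\cdot h)^2\big)e^{-\|h\|^2/2}\ge0.33 .$$
Let $\chi(x)=\min(x^2,K_0)$, with $K_0$ chosen so that $\mathbb E\chi(g\cdot a)\ge0.99$. The second derivative is at least
$$\frac1m\sum_j\chi(g_j\cdot a)\big(1+\cos(z_j-g_j\cdot h)\big)-\frac{\|G_S\|^2}m .$$
The first term has mean at least $1.31$. By Lemma A1 it is w.h.p. at least $1.30$, uniformly in $a$ and $h$. By (8), $\|G_S\|^2/m\le1.01$ w.h.p. This proves (ii). Finally, $\|u\|\le\varrho-1$ w.h.p.

*Property 2.* We have $\mathcal L_{\vartheta+G_S^\top v}(x)=\mathcal L_\vartheta(x-v)$. So centers and critical points are translated by $v$.

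*Property 3.* Let $\vartheta,\vartheta'\in D$ be at distance $d$, with minimizers $U,U'$. At every point,
$$|\mathcal L_\vartheta-\mathcal L_{\vartheta'}|\le\frac d{\sqrt m},\qquad\|\nabla\mathcal L_\vartheta-\nabla\mathcal L_{\vartheta'}\|\le\frac{\|G_S\|\,d}m\le\frac{2d}{\sqrt m}.$$
If $d\le\varepsilon\sqrt m$, then $\mathcal L_\vartheta(U')\le-\frac12+2\varepsilon$. So $U'$ lies in the ball where (ii) holds for $\vartheta$, and
$$\|U'-U\|\le4\|\nabla\mathcal L_\vartheta(U')\|\le8d/\sqrt m .$$
If $d>\varepsilon\sqrt m$, then $\|U'-U\|\le2(\varrho+1)\le C\omega d/\sqrt m$.

*Property 4.* Suppose that $u$ is a center of norm at most $\varrho$ and that (7) holds. The ball of radius $\frac14$ around $\hat u$ then contains $U(\theta_S)$, and $\frac14I\preceq\nabla^2\mathcal L_{\theta_S}\preceq4I$ on this ball. Projected gradient descent on it reaches accuracy $n^{-2}$ in $O(\log n)$ steps. This proves Proposition 6. ∎

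### 4.3 The Recovery Threshold

*Proof of Corollary 2.* Put $Y=\delta^{-2/\gamma}$ and $c=(2K)^{-1/\gamma}/3$. Suppose that a $p$-learner exists with $A,1/p\le e^{cY}$. For small $\delta$, the choice $1/\alpha=\lceil e^{4cY}\rceil$ satisfies (2). Theorem 1 then solves $\mathrm{SBP}_\kappa$ at density $\alpha$ with $\kappa=1.2\,\delta\sqrt\alpha$. For small $\delta$ we have $\log(1/\kappa)\le3cY$, so
$$K\kappa^2\log^\gamma(1/\kappa)\le1.44\,K(3c)^\gamma\alpha\le\alpha .$$
This contradicts $\mathrm H_\gamma$.

For the upper bounds, write $u=sw^*$. The Fourier series of the square wave gives $\mathbb E[y\mid x,u]=-\frac2\pi\sin(u\cdot x)$. Consider the barycenter $-\frac1{An}\sum_j y_jx_j$, a statistic also studied in [1]. Its component along $u$ tends to $\frac2\pi\omega e^{-\omega^2/2}$, and the norm of its orthogonal component tends to $A^{-1/2}$. For $A\ge e^{\omega^2}$, normalizing it gives a $\frac12$-learner.

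Finally, given $u$,
$$\mathbb E[-y\sin(a\cdot x)]=\tfrac1\pi\big(e^{-\|a-u\|^2/2}-e^{-\|a+u\|^2/2}\big).$$
For $A\ge C\log\omega$, Lemma A1 shows that w.h.p. the empirical average is within $0.01$ of this function on the ball $\|a\|\le\omega+1$. Its maximizer then lies within distance $1$ of $u$, so its relative error is at most $\delta$. ∎

As a check on the quantitative form of Theorem 1, one can apply it to the barycenter. This gives, unconditionally, a quantum algorithm for $\mathrm{SBP}_\kappa$ at density of order $\kappa^2\log(1/\kappa)$. That is the order of the OGP bound in [3], and also the order reached classically in [18] for the matrix analogue of the problem. Learners with fixed overlap and $A=\exp o(1/\delta^2)$ would exceed it by an unbounded factor.

## Appendix A. Estimates for Gaussian Matrices

Let $X\in\mathbb R^{n\times m}$ have i.i.d. standard Gaussian entries and columns $g_j$, with $m=O(n)$. We use the bound [19]
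$$\Pr\big(\|X\|>\sqrt n+\sqrt m+\tau\big)\le e^{-\tau^2/2}.\tag{8}$$

**Lemma A1.** *Let the pairs $(g_j,z_j)$ be i.i.d., where $z_j$ may depend on $g_j$. Let $\psi(x,x',z)$ be bounded by $K$ and $K$-Lipschitz in $(x,x')$. If $\rho\ge2$ and $m\ge C(K,\epsilon)\,n\log\rho$, then w.h.p.*
$$\sup_{\|a\|,\|h\|\le\rho}\Big|\frac1m\sum_j\psi(g_j\cdot a,\,g_j\cdot h,\,z_j)-\mathbb E\,\psi(g\cdot a,\,g\cdot h,\,z)\Big|\le\epsilon .$$

*Proof.* When $\|X\|\le2\sqrt m$, both terms are $2K$-Lipschitz in $(a,h)$. Take a net of mesh $\epsilon/(8K)$, with at most $(1+CK\rho/\epsilon)^{2n}$ points. By Hoeffding's inequality, the deviation at a given point exceeds $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/(8K^2)}$. A union bound finishes the proof. ∎

Apply the lemma to $\psi=\min(x_+,2)$, whose Gaussian mean exceeds $0.38$. There is then an integer $C_0\ge4$ such that, for $m\ge C_0n$, w.h.p. $\sum_j(g_j\cdot a)_+\ge m/4$ for every unit vector $a$. The left side is the support function of the convex set $X[0,1]^m$. Hence w.h.p.
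$$X[0,1]^m\supseteq\{r:\|r\|\le m/4\}.\tag{9}$$

## Appendix B. Rounding

**Lemma B1.** *Let $m\ge C_0n$. W.h.p., for every $r$ with $\|r\|\le Bm/4$, a deterministic polynomial-time algorithm finds $k\in\{0,\dots,B\}^m$ with $\|Xk-r\|\le n$.*

*Proof.* By (9), linear programming finds $x\in[0,B]^m$ with $Xx=r$. Take a unit cube of the integer grid in $[0,B]^m$ that contains $x$. Move to a vertex of its intersection with $\{x:Xx=r\}$. At most $n$ coordinates are now fractional.

Independent unbiased rounding has expected squared error at most $\frac n4\max_j\|g_j\|^2$, which is at most $n^2$ w.h.p. The method of conditional expectations finds a rounding that is at least as good. ∎

**Lemma B2.** *Let $m=C_0n$ and fix $\eta\in(0,1)$. W.h.p., for every $r$ with $\|r\|\le\eta n$, a randomized polynomial-time algorithm w.h.p. finds $k\in\{0,1\}^m$ with $\|Xk-r\|_\infty\le C\eta^{1/10}\sqrt n$.*

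*Proof.* We use the theorem of Lovett and Meka [20]. Let $x\in[-1,1]^\nu$, let $v_i\in\mathbb R^\nu$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le\nu/16$. For small $\beta>0$, an algorithm running in time polynomial in the input size and $1/\beta$ finds, with probability at least $0.1$, a point $x'\in[-1,1]^\nu$ such that

- $|v_i\cdot(x'-x)|\le c_i\|v_i\|$ for all $i$;
- at least half of the coordinates of $x'$ are within $\beta$ of $\pm1$.

Success can be checked, so the probability can be amplified.

Append a row of ones to $X$, obtaining $X'$. A given row has sum of fourth powers above $4m$ with probability $O(m^{-2})$, by Markov's inequality for the fourth central moment of that sum. So w.h.p. no row does. By Cauchy–Schwarz, every restriction of a row to $\nu$ coordinates then has norm at most $(4\nu m)^{1/4}$.

Suppose that $x\in[0,1]^m$ has $\nu$ fractional coordinates. Apply the theorem to these coordinates, rescaled to $[-1,1]$, with $c_i=4\sqrt{\log(32m/\nu)}$ and $\beta=m^{-2}$. Then round the nearly integral ones. At most $\nu/2$ fractional coordinates remain, and each entry of $X'x$ changes by at most
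$$C(\nu/m)^{1/4}\sqrt{m\log(32m/\nu)}\le C(\nu/m)^{1/5}\sqrt m .$$
Iterating and summing a geometric series, we round $x$ to $x'\in\{0,1\}^m$ with
$$\|X'(x'-x)\|_\infty\le C(\nu/m)^{1/5}\sqrt m.\tag{10}$$

By (9) we can find $x\in[0,\eta]^m$ with $Xx=r$. Apply (10) to $x/\sqrt\eta$. This gives a point of $\{0,\sqrt\eta\}^m$, at an error of at most $C\sqrt{\eta m}$. The row of ones shows that this point has at most $\sqrt\eta\,m+C\sqrt m\le2\sqrt\eta\,m$ nonzero coordinates. A second application of (10) rounds it to $\{0,1\}^m$, at an error of at most $C\eta^{1/10}\sqrt m$. ∎

## Appendix C. Implementation with Finite Registers

As usual, algorithms read and store real numbers to polynomially many bits. The reduction uses enough additional bits that its arithmetic and gate errors are exponentially small. The learner's inputs have continuous laws, so these errors change the bits it reads with probability $o(1)$. It remains to discretize $q$ and $\theta$. Random offsets do this exactly.

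*The readout.* In each coordinate, restrict $q_\mu$ to a grid with a uniformly random offset. The spacing is $h=\sigma/2$ in case (a), and $h=\pi/(2s)$ in case (b). For every $x$, at most four grid points have $W_1(x-q_\mu)\ne0$. The identities
$$\sum_{l=0}^3\cos^4(x+l\pi/4)=\tfrac32,\qquad\sum_{l=0}^3\cos^2(x+l\pi/2)=2$$
give $h\sum_{q_\mu}W_1(x-q_\mu)^2=1$. Controlled on $k$, we can therefore prepare the amplitudes $\sqrt h\,W_1((G_0k)_\mu-q_\mu)$ and measure $q_\mu$. After averaging over the offset, the law of $q$ and the remaining state are those of (3).

*The angles.* Let $Q>4(B+n)$ be a power of two, and store $k$ modulo $Q$. Draw $\tau$ uniformly from $\mathbb T^m$, multiply by $e^{ik\cdot\tau}$, and apply the Fourier transform over $\mathbb Z_Q^m$. The amplitude of $l\in\mathbb Z_Q^m$ is then $Q^{-m/2}\Psi(q,\theta)$, where $\theta=\tau+2\pi l/Q$. Averaged over $\tau$, the pair $(q,\theta)$ has density $|\Psi|^2$. So the comparison of the actual and ideal runs in Section 3.2 holds unchanged.

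After the ideal phase and the inverse transform, the amplitude of a residue $k'$ is
$$\sum_{k\equiv k'\ (\mathrm{mod}\ Q)}\widehat F(q,k)\,e^{ik\cdot\tau},$$
as an identity in $L^2(d\tau)$. Its mean square over $\tau$ is $\sum_{k\equiv k'}|\widehat F(q,k)|^2$. Thus the measurement returns exactly the ideal $k$, reduced modulo $Q$. On the event in (4), every $k_j$ lies in $[-n,B+n]$, so the residue determines $k$.

## Appendix D. An Overlap Gap for the Relaxed Problem

This appendix is not used in the proofs above. It records, by a standard first-moment argument in the sequential form of [21], that the problem in Theorem 1(b) has an overlap gap at the expected density. Call $w\in\mathcal W_B^M$ *good* if it satisfies at least 81% of the SWP constraints with parameter $\delta'$.

**Proposition D1.** *Let $\delta'$ be small, $\alpha\ge C\delta'^2\log(1/\delta')$, and $N=\lceil20\alpha^{-1}\log(B+1)\rceil$. W.h.p. there are no good $w^0,\dots,w^N$ such that, for all $i\ge1$,*
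$$\|w^i-w^{i-1}\|\le2\delta'\sqrt M,\qquad\operatorname{dist}\big(w^i,\operatorname{span}(w^0,\dots,w^{i-1})\big)\ge\delta'\sqrt M .$$

*Proof.* Fix a sequence satisfying the two distance conditions. Given the labels and $Gw^0,\dots,Gw^{i-1}$, the entries of $Gw^i/\sqrt M$ are independent Gaussians of variance at least $\delta'^2$. By the Fourier series of the square wave, each constraint holds with conditional probability at most
$$\frac12+\frac2\pi\sum_{l\ge1\text{ odd}}\frac{e^{-\pi^2l^2/2}}l<0.51 .$$
By Hoeffding's inequality, all the $w^i$ are good with probability at most $e^{-0.18\,Nn}$.

There are $(B+1)^M\le e^{0.05\,Nn}$ choices for $w^0$. Each increment is an integer vector of $\ell_1$ norm at most $4\delta'^2M$. There are at most $\exp\big(O(\delta'^2\log(1/\delta'))\,M\big)\le e^{0.08\,n}$ such vectors. The expected number of sequences is therefore at most $e^{-0.05\,Nn}$. ∎
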